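\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\mathrm{co}\,}
\newcommand{\cco}{\overline{\mathrm{co}}\,}
\newcommand{\Hk}{\mathcal{H}_k}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

AMS 49J52, 41A05, 26B40

\vspace{1cm}

\begin{center}
{\bf Exhausters of the second and higher orders built from osculating
forms. A mean value theorem for homogeneous functions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{1cm}

We ask whether a positively homogeneous function of the second order is
a min-max of the quadratic forms given by its own (generalized)
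Hessians. For functions with Lipschitz gradient this holds exactly when
the function is even. The question is answered for every order $k$, and
the result fails with one derivative fewer. In particular, every
compactly supported $C^k$ function is a min-max of its own Taylor
polynomials of degree $k$. For functions having the parity of $k$, a mean
value theorem is shown to hold on a finite set of directions if and only
if the directions are coplanar and there are at most $k+1$ of them. The
Fr\'echet subdifferential of even order can always be recovered from the
intersection of the constructed exhauster in dimension two, and in no
higher dimension.

\vspace{0.5cm}

\section{Introduction}

Throughout, $n\ge2$, $k\ge1$, $S$ is the unit sphere of $\R^n$, and $V_k$
is the space of homogeneous polynomials of degree $k$ on $\R^n$. Its
elements are called forms. A function $h:\R^n\to\R$ is positively
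homogeneous (p.h.) of order $k$ if $h(tx)=t^kh(x)$ for $t>0$. We call it
{\em symmetric} if, in addition, $h(-x)=(-1)^kh(x)$.

\begin{defi}
A family $E$ of nonempty compact subsets of $V_k$ is an upper exhauster
of order $k$ of $h$ if
$$
h(x)=\inf_{C\in E}\,\max_{q\in C}\,q(x)\qquad\forall x\in\R^n .
$$
It is a lower exhauster if the same holds with $\sup\min$ in place of
$\inf\max$.
\end{defi}

The sets $C$ are usually required to be convex. Passing to convex hulls
changes neither maxima nor minima, so we omit this requirement.

For $k=1$ the functions $\max_{q\in C}q$ are the upper convex
approximations of B.N.~Pshenichnyi \cite{psh}. Exhaustive families of
them were studied by V.F.~Demyanov and A.M.~Rubinov \cite{dem,demrub};
see \cite{gortra} for later work. I.M.~Prudnikov \cite{pr13} built such
families by cutting a convex set of averaged gradients with half-spaces.
S.~Ovchinnikov had shown that for a smooth function no averaging is
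needed.

\begin{thm}[\cite{ovch}, Theorem 3.1]\label{thmov}
Let $f$ be a $C^1$ function on a closed convex domain $\Omega$, and let
$P_z$ be its tangent affine function at $z$. There are sets
$\Omega_i\subset\Omega$ such that $f=\sup_i\inf_{z\in\Omega_i}P_z$ on
$\Omega$.
\end{thm}

The case $k=2$ is considered by Prudnikov in \cite{pr26}, where $h$ is a
second directional derivative. He proposes to take the closed convex hull
of the Hessians of $h$, shift it by a multiple of the identity, cut it
with half-spaces, and translate the cuts by the matrices of a ball. The
reason given is that $h$ is a function of the first order of the matrix
$xx^T$. However, first-order arguments apply the mean value theorem on a
segment, and the segment from $xx^T$ to $yy^T$ leaves the set of matrices
on which this function is defined. This suggests the following question.

\medskip
{\em Do the Hessians of $h$ suffice to build an exhauster of $h$? Is $h$
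even a min-max of the forms $\frac12(h''(z)x,x)$ themselves, with no
shift, no ball and no convex hull? What happens for order $k$?}
\medskip

The direct analogue of Theorem \ref{thmov} is false for every even degree
$k$. Indeed, the Taylor polynomials of degree $k$ of $f(t)=t^{k+1}$ are
$P_z(t)=t^{k+1}-(t-z)^{k+1}$. They all satisfy
\begin{equation}\label{nolocal}
P_z(1)\le P_z(0)+1-2^{-k},
\end{equation}
and so does every inf-sup or sup-inf of them, whereas $f(1)=f(0)+1$. (For
the nesting of Taylor polynomials of even degree see \cite{tabtim}.) A
positive answer must therefore have a global reason.

Theorem \ref{thmmain} gives the answer for all $n$ and $k$: a
sufficiently smooth $h$ that has any exhauster of order $k$ has one made
of its own osculating forms. Theorem \ref{thmrough} shows that this fails
with one derivative fewer. Theorem \ref{thmmv} determines all finite sets
on which a symmetric $h$ must coincide with a single convex combination
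of its osculating forms. Theorem \ref{thmfr} applies this to the relation
between exhausters and Fr\'echet subdifferentials discussed in
\cite{pr26}. No result of \cite{pr26} is used in the proofs.

\section{Osculating forms of a homogeneous function}

Let $\Hk$ be the class of p.h. functions of order $k$ that belong to
$C^{k-1}(\R^n)$ and have Lipschitz derivatives of order $k-1$. It
contains every p.h. function of order $k$ that is $C^k$ outside the
origin. We say that $h$ is {\em smooth} if it is $C^\infty$ outside the
origin.

For $h\in\Hk$ let $N(h)$ be the set of $z\ne0$ at which the derivatives
of order $k-1$ are differentiable. It is a cone of full measure. The {\em
osculating form} of $h$ at $z\in N(h)$ is
$$
T_zh(x)=\sum_{|\beta|=k}\frac{\p^\beta h(z)}{\beta!}\,x^\beta .
$$
For $k=2$ it equals $\frac12(h''(z)x,x)$. These forms are uniformly
bounded and depend only on the ray of $z$. By Euler's identity, $h$ and
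$T_zh$ have the same derivatives of orders $0,\dots,k$ at $z$. Thus
$T_zh$ is the Taylor polynomial of $h$ of degree $k$ at $z$. Put
$$
\p^kh(z)=\bigcap_{\delta>0}\cco\{T_{z'}h\mid z'\in N(h),\
\|z'-z\|<\delta\},
$$
$$
H(h)=\bigcup_{z\in S}\p^kh(z),\qquad
Q(h)=\p^kh(0)=\cco\{T_zh\mid z\in N(h)\}.
$$
The mapping $\p^kh$ is bounded and has closed graph. Hence $H(h)$ is
compact and $Q(h)=\co H(h)$. If $h$ is $C^k$ outside the origin, then
$$
H(h)=\{T_zh\mid z\in S\}.
$$
For $k=2$, up to the factor $\frac12$, the set $\p^2h(z)$ is the
generalized Hessian of \cite{hsn}, and $Q(h)$ is the set $Q_2$ of
\cite{pr26}. Both $H$ and $Q$ commute with invertible linear changes of
variables and with the addition of a form.

\begin{rem}\label{remnull}
If $z\in N(h)$, then $T_zh$ is the limit of the mean values of $T_{z'}h$
over small balls centred at $z$. This follows from the divergence theorem
applied to the derivatives of order $k-1$. Consequently, an affine
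equation satisfied by $T_zh$ for almost all $z$ is satisfied on the whole
of $Q(h)$.
\end{rem}

The next lemma reduces our statements to the smooth case.

\begin{lem}\label{lemsm}
For $h\in\Hk$ there are smooth $h_j\in\Hk$, converging to $h$ uniformly
on $S$, with the following properties.

1) If $h$ is symmetric or nonnegative, then so is $h_j$.

2) Every sequence $q_j\in H(h_j)$ has a subsequence converging to an
element of $H(h)$. The same holds with $Q$ in place of $H$.
\end{lem}
{\bf Proof.} Let $\eta_j$ be a smooth probability density on $SO(n)$
supported where $\|R-I\|<1/j$. Put
$$
h_j(x)=\int_{SO(n)}h(Rx)\,\eta_j(R)\,dR .
$$
The convergence and 1) are clear. For fixed $e\in S$ the function
$h_j(Ue)=\int h(Re)\eta_j(RU^{-1})\,dR$ is smooth in $U\in SO(n)$, and
$U\mapsto Ue$ is a submersion onto $S$. So $h_j$ is smooth.

Fix $z\in S$. Then $Rz\in N(h)$ for almost all $R$, and dominated
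convergence gives
$$
T_zh_j=\int_{SO(n)}(T_{Rz}h)\circ R\ \eta_j(R)\,dR .
$$
Thus $T_zh_j$ lies within $O(1/j)$ of
$\cco\{T_{z'}h\mid z'\in N(h),\ \|z'-z\|<1/j\}$, uniformly in $z$. In
particular these forms are bounded, and if $z_j\to z$ and
$T_{z_j}h_j\to q$, then $q\in\p^kh(z)$. This proves 2) for $H$. For $Q$
it follows by Carath\'eodory's theorem. $\Box$

\section{Construction of the exhausters from the osculating forms}

We begin with a statement about two directions. It uses the symmetry of
$h$ in a global way.

\begin{lem}\label{lemsym}
Let $h\in\Hk$ be symmetric and $x,y\in S$. There is $q\in H(h)$ with
$$
q(y)=h(y),\qquad q(x)\ge h(x).
$$
\end{lem}
{\bf Proof.} By Lemma \ref{lemsm} we may assume that $h$ is smooth. If
$x=\pm y$, take $q=T_yh$. Otherwise we look for $q=T_zh$ with $z$ in the
plane spanned by $x$ and $y$. Taylor polynomials commute with restriction
to this plane. So we may work in $\R^2$, with coordinates $(u,v)$ in
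which $x=(1,0)$ and $y=(0,1)$. Subtracting $h(x)u^k+h(y)v^k$, we may also
assume that $h(x)=h(y)=0$.

By symmetry $h$ vanishes on both coordinate axes. Therefore
$h=uv\,m(u,v)$, where $m$ is $C^\infty$ outside the origin and
$m(\tau z)=\tau^{k-2}m(z)$ for all real $\tau\neq0$. Put
$\psi(t)=m(t,1)$, so that $h(t,1)=t\psi(t)$. For $t\ne0$ of either sign
and all $j\ge0$ we have
\begin{equation}\label{infty}
\psi^{(j)}(t)=t^{k-2-j}\,(\p_u^jm)(1,1/t).
\end{equation}
Let $\gamma=\psi^{(k-1)}$. By (\ref{infty}), $\gamma(t)\to0$ as
$t\to\pm\infty$.

If $k\ge2$, then (\ref{infty}) also shows that $\psi^{(k-2)}$ has the
same finite limit at $+\infty$ and at $-\infty$. Hence its derivative
$\gamma$ is either identically zero or positive somewhere. If $k=1$ and
$m(1,0)\ne0$, then $t\gamma(t)\to m(1,0)$ as $t\to\pm\infty$, so again
$\gamma$ is positive somewhere. If $k=1$ and $m(1,0)=0$, then $T_xh=0$
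and we take $z=x$.

In all the remaining cases $\gamma$ attains its maximum at some
$t_0\in\R$, and
$$
\gamma(t_0)\ge0,\qquad \psi^{(k)}(t_0)=\gamma'(t_0)=0 .
$$
Let $P$ be the Taylor polynomial of $\psi$ of degree $k-1$ at $t_0$. The
last equality gives $\psi(t)-P(t)=O((t-t_0)^{k+1})$. Hence $tP(t)$ is the
Taylor polynomial of $h(t,1)$ of degree $k$ at $t_0$. In other words,
$T_zh(t,1)=tP(t)$ for $z=(t_0,1)$. The constant term of this polynomial
is $T_zh(y)$, and its coefficient of $t^k$ is $T_zh(x)$. So
$$
T_zh(y)=0,\qquad T_zh(x)=\frac{\gamma(t_0)}{(k-1)!}\ge0 .\qquad\Box
$$

\begin{rem}
Taylor polynomials that reproduce the value of a function at another
point occur in Flett's mean value theorem and in its extension by
I.~Pawlikowska \cite{paw}. Passing to the quotient $\psi$ is the device
used for those theorems. Here we also need the inequality at a second
prescribed point, which comes from choosing a global maximum.
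\end{rem}

For odd $k$ a weaker statement holds without symmetry. Its proof extends
that of \cite[Lemma 3.1]{ovch}, which is the case $k=1$.

\begin{lem}\label{lemodd}
Let $k$ be odd, $h\in\Hk$ and $x,y\in S$. There is $q\in H(h)$ with
$$
q(y)\le h(y),\qquad q(x)\ge h(x).
$$
\end{lem}
{\bf Proof.} Again we may assume that $h$ is smooth. If $x=y$, take
$T_yh$. If $x=-y$, take $T_yh$ when $h(x)+h(y)\le0$, and $T_xh$
otherwise.

Now let $x,y$ be independent, and let $\varphi(t)=h((1-t)y+tx)$. Denote
by $P_t$ the Taylor polynomial of $\varphi$ of degree $k$ at $t$, and put
$$
a(t)=P_t(0)-\varphi(0),\qquad b(t)=P_t(1)-\varphi(1).
$$
We need $t\in[0,1]$ with $a(t)\le0\le b(t)$. Note that $a(t)=O(t^{k+1})$
and $b(t)=O((1-t)^{k+1})$. If $b(0)\ge0$, take $t=0$. If $a(1)\le0$, take
$t=1$. So assume that $b(0)<0<a(1)$. Then
$$
r(t)=(1-t)^ka(t)+t^kb(t)
$$
is negative for small $t>0$ and positive for $t<1$ close to $1$. At its
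first zero $t$ in $(0,1)$ we have $r'(t)\ge0$.

Since $\p_tP_t(s)=\varphi^{(k+1)}(t)(s-t)^k/k!$ and $k$ is odd, we have
$(1-t)^ka'+t^kb'=0$. Therefore, at this zero,
$$
0\le r'(t)=k\bigl(t^{k-1}b(t)-(1-t)^{k-1}a(t)\bigr)
=\frac{k\,t^{k-1}}{1-t}\,b(t).
$$
Thus $b(t)\ge0$, and $r(t)=0$ gives $a(t)\le0$. $\Box$

\medskip

For $y\in S$ we define the compact sets
$$
C_y^{\le}(h)=\{q\in H(h)\mid q(y)\le h(y)\},\qquad
C_y^{\ge}(h)=\{q\in H(h)\mid q(y)\ge h(y)\},
$$
and $C_y(h)=C_y^{\le}(h)\cap C_y^{\ge}(h)$.

\begin{thm}\label{thmmain}
Let $h\in\Hk$.

1) The function $h$ has an upper (or a lower) exhauster of order $k$ if
and only if $k$ is odd or $h$ is even. In this case the sets
$C_y^{\le}(h)$, $y\in S$, form an upper exhauster, and the sets
$C_y^{\ge}(h)$ form a lower one.

2) Some family is both an upper and a lower exhauster of $h$ if and only
if $h$ is symmetric. In this case
\begin{equation}\label{minmax}
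h(x)=\min_{y\in S}\,\max_{q\in C_y(h)}q(x)
=\max_{y\in S}\,\min_{q\in C_y(h)}q(x)\qquad\forall x\in\R^n .
\end{equation}
\end{thm}
{\bf Proof.} For even $k$ all forms are even, and so is every function
that has an exhauster. If $k$ is odd and $E$ is both an upper and a lower
exhauster, then
$$
h(-x)=\inf_{C\in E}\max_{q\in C}\,(-q(x))
=-\sup_{C\in E}\min_{q\in C}q(x)=-h(x).
$$
This proves necessity in both parts.

Let $h$ be symmetric and $x\in S$. By Lemma \ref{lemsym}, each $C_y(h)$
is nonempty and $\max_{q\in C_y(h)}q(x)\ge h(x)$. For $y=x$ equality
holds by the definition of $C_y(h)$. By homogeneity this gives the first
equality in (\ref{minmax}). The same argument applies to $C_y^{\le}(h)$,
using Lemma \ref{lemsym} for even $k$ and Lemma \ref{lemodd} for odd $k$.
The statements about lower exhausters follow on replacing $h$ by $-h$.
$\Box$

\medskip

For example, let $h$ be the square of a norm, of class $C^2$ and with
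positive definite Hessians outside the origin. Then (\ref{minmax})
represents the unit ball as a union of intersections of its osculating
ellipsoids $\{T_zh\le1\}$.

The theorem also yields second-order exhausters in the sense of
\cite{pr26}, which consist of sets of pairs $[v,A]$. Here we identify a
vector $v$ and a symmetric matrix $A$ with the forms $(v,g)$ and
$(Ag,g)$.

\begin{cor}\label{corf}
Let $f(x_0+g)=f(x_0)+h_1(g)+\frac12h_2(g)+o(\|g\|^2)$, where
$h_1\in\mathcal H_1$, $h_2\in\mathcal H_2$, and $h_2$ is even. Put
$D_y=\co C_y^{\le}(h_1)\times\co C_y(h_2)$. Then
$$
f(x_0+g)=f(x_0)+\min_{y\in S}\,\max_{[v,A]\in D_y}
\Bigl[(v,g)+\frac12(Ag,g)\Bigr]+o(\|g\|^2).
$$
\end{cor}
{\bf Proof.} Each maximum is at least $h_1(g)+\frac12h_2(g)$, with
equality for $y=g/\|g\|$. $\Box$

\begin{cor}\label{cortaylor}
Let $f\in C^k(\R^d)$, $d\ge1$, and let $P_z$ be its Taylor polynomial of
degree $k$ at $z$. If $f$ has compact support, then
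$$
f(x)=\min_{y\in\R^d}\,\max\{P_z(x)\mid z\in\R^d,\ P_z(y)=f(y)\}.
$$
If $k$ is odd, then without any assumption on the support
$$
f(x)=\min_{y\in\R^d}\,\sup\{P_z(x)\mid z\in\R^d,\ P_z(y)\le f(y)\}.
$$
\end{cor}
{\bf Proof.} In the first case put $h(x,\tau)=\tau^kf(x/\tau)$ for
$\tau\ne0$, and $h(x,0)=0$. This function is symmetric and $C^k$ outside
the origin of $\R^{d+1}$. Its osculating forms are the homogenizations of
the $P_z$, including the zero polynomial. Apply Lemma \ref{lemsym} to the
directions of $(x,1)$ and $(y,1)$, and argue as in Theorem \ref{thmmain}.

In the second case apply the one-dimensional part of the proof of Lemma
\ref{lemodd} to $\varphi(t)=f((1-t)y+tx)$. Its conclusion extends from
$C^\infty[0,1]$ to $C^k[0,1]$ by approximation. $\Box$

\medskip

By (\ref{nolocal}), the assumption on the support cannot simply be
dropped for even $k$. We now show that Theorem \ref{thmmain} fails with
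one derivative fewer.

\begin{thm}\label{thmrough}
For every $k\ge2$ there is a symmetric function $h\in C^{k-2}(\R^2)$,
equal to a form of degree $k$ on each of finitely many sectors, that has
no upper or lower exhauster contained in the linear span of these forms.
\end{thm}
{\bf Proof.} For $t\ne\pm1$ let $J_t(s)$ be the polynomial of degree at
most $k$ that is divisible by $(s-t)^{k-1}$ and satisfies
$J_t(1)=J_t(-1)=1$. Its coefficients are rational in $t$, with no pole at
$0$. So a linear functional that annihilates all $J_t$ with $t>1$ also
annihilates $J_0$. Hence $J_0=\sum_ic_iJ_{t_i}$ for finitely many
$t_i>1$. The function
$$
\varphi=J_0\,\mathbf 1_{(0,\infty)}
-\sum_ic_iJ_{t_i}\,\mathbf 1_{(t_i,\infty)}
$$
is of class $C^{k-2}$ and has compact support. Put
$h(u,v)=v^k\varphi(u/v)$ and $h(u,0)=0$. Every piece $q$ of $h$ satisfies
$q(1,1)=q(-1,1)$. This equality is inherited by linear combinations,
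suprema and infima. But $h(1,1)=1$ and $h(-1,1)=0$. $\Box$

\begin{rem}
For $k=2$ there is a simpler example: $h=\min(u^2,v^2)$ for $uv\ge0$, and
$h=0$ for $uv\le0$. It is even and continuous, and its Hessians exist
almost everywhere and are bounded and diagonal. The shift and the ball of
matrices in \cite[Section 6]{pr26} contribute only multiples of
$u^2+v^2$. So the rule given there produces a function with equal values
at $(1,1)$ and $(-1,1)$, which is not $h$. That rule therefore needs
additional hypotheses, such as those of Theorem \ref{thmmain}.
\end{rem}

\section{Mean value theorem for the subdifferential $Q(h)$}

Theorem \ref{thmmain} uses only inequalities at two points. We now ask on
how many directions $h$ must {\em coincide} with one element of $Q(h)$.

\begin{thm}\label{thmmv}
Let $X\subset\R^n$ be a finite set of nonzero, pairwise nonparallel
vectors. The following statements are equivalent.

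1) For every symmetric $h\in\Hk$ there is $q\in Q(h)$ with $q=h$ on $X$.

2) For every symmetric $h\in\Hk$ there is $q$ in the linear span of
$Q(h)$ with $q=h$ on $X$.

3) The set $X$ lies in a two-dimensional subspace and has at most $k+1$
elements.
\end{thm}

The proof rests on two lemmas. For the first one let $n=2$. We regard a
smooth symmetric function as a function of the polar angle. Its zeros and
their multiplicities are then defined on
$\mathbb P=\R/\pi\mathbb Z$.

A {\em divisor} $Z$ is a finite collection of points of $\mathbb P$,
called nodes, with repetitions allowed. Its number of nodes is $|Z|$. The
inclusion $Y\le Z$ and the operations $Z+t$, $Z-t$ take repetitions into
account. A function {\em vanishes on} $Z$ if each node is a zero of
multiplicity at least the number of its repetitions. For a divisor $W$
put
$$
\omega_W(u,v)=\prod_{w\in W}(v\cos w-u\sin w).
$$
This form of degree $|W|$ is defined up to sign, and its divisor of zeros
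is $W$.

Let $h$ be smooth and symmetric, and let $|Z|=k+1$. There is a unique
$L_Z\in V_k$ such that $h-L_Z$ vanishes on $Z$, and it depends
continuously on the nodes. Indeed, in coordinates in which no node is the
line $v=0$, the polynomial $L_Z(\cdot,1)$ is the ordinary Hermite
interpolant of $h(\cdot,1)$. If all the nodes coincide, then $L_Z$ is an
osculating form.

\begin{lem}\label{lemherm}
Let $n=2$, and let $h\in\Hk$ be smooth and symmetric. Then $L_Z\in Q(h)$
for every divisor $Z$ with $|Z|=k+1$.
\end{lem}
{\bf Proof.} Fix a nonzero linear functional $\la$ on $V_k$. Let
$\mathcal M$ be the nonempty compact set of divisors $Z$, $|Z|=k+1$, at
which $\la(L_Z)$ is maximal. We show that $\mathcal M$ contains a divisor
all of whose nodes coincide. Then $\la(L_Z)\le\max_{Q(h)}\la$ for all $Z$
and $\la$, and the lemma follows from the separation theorem.

Say that a divisor $Y$ {\em carries} $\la$ if $\la(q)=0$ for every
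$q\in V_k$ vanishing on $Y$. Every divisor with $k+1$ nodes carries
$\la$, and the empty divisor does not. There are two ways to move inside
$\mathcal M$.

\smallskip
(a) {\em If $Z\in\mathcal M$ and $Y\le Z$ carries $\la$, then every
$Z'\ge Y$ with $|Z'|=k+1$ belongs to $\mathcal M$.}

Indeed, $L_Z-L_{Z'}$ vanishes on $Y$.

\smallskip
(b) {\em If $Z\in\mathcal M$, $t\in Z$ and $\la(\omega_{Z-t})\ne0$, then
$Z+t-s\in\mathcal M$ for every $s\in Z$.}

To see this, put $W=Z-t$ and $\chi=(h-L_Z)/\omega_W$. This is a smooth
function on $\mathbb P$, and $\chi(t)=0$. For every $\tau\in\mathbb P$
the function
$$
h-L_Z-\chi(\tau)\omega_W=(\chi-\chi(\tau))\,\omega_W
$$
vanishes on $W+\tau$. Hence
$$
\la(L_{W+\tau})=\la(L_Z)+\chi(\tau)\,\la(\omega_W).
$$
The left side is maximal at $\tau=t$, so $\chi'(t)=0$. Thus $h-L_Z$
vanishes on $Z+t$, and $L_{Z+t-s}=L_Z$. This proves (b).

\smallskip
Among the divisors that carry $\la$ and are contained in a member of
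$\mathcal M$, choose $Y_0$ with the least number $\mu\ge1$ of nodes. Fix
$t_0\in Y_0$ and an open arc $J$ containing $t_0$. Let $Z\in\mathcal M$
have the least possible number $r$ of nodes outside $J$. By (a), the
divisor $Y_0+(k+1-\mu)t_0$ belongs to $\mathcal M$. Therefore $r<\mu$.

Suppose that $r>0$. Let $Y\le Z$ be minimal among the divisors carrying
$\la$. Since $|Y|\ge\mu>r$, there is a node $t\in Y$ in $J$. Replace the
nodes of $Z-Y$ by arbitrary points of $J\setminus\{t\}$. By (a), the
resulting divisor $Z'$ lies in $\mathcal M$. It has at most $r$ nodes
outside $J$, hence exactly $r$. Let $s$ be one of them.

By the minimality of $Y$ there is $q\in V_k$ that vanishes on $Y-t$ and
has $\la(q)\ne0$. The form $\omega_{Z'-t}$ vanishes on $Y-t$, but not on
$Y$. So $q-c\,\omega_{Z'-t}$ vanishes on $Y$ for some $c\in\R$, and
$$
c\,\la(\omega_{Z'-t})=\la(q)\ne0 .
$$
By (b), $Z'+t-s\in\mathcal M$. This divisor has $r-1$ nodes outside $J$,
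a contradiction.

Thus $r=0$ for every $J$. Shrinking $J$ to $t_0$, we obtain
$(k+1)t_0\in\mathcal M$. $\Box$

\begin{rem}
For $k=2m$ the lemma says that every trigonometric interpolant of degree
$m$ of a smooth periodic function is a convex combination of its
osculating trigonometric polynomials. The global behaviour of these
polynomials was studied by G.~Thorbergsson and M.~Umehara \cite{thu}. The
lemma is closely related to the theorem of M.Z.~Shapiro \cite{sha} (see
also \cite{ani}) that a closed convex projective curve stays convex under
deformation through nondegenerate curves. The link is the family of
spaces $\ker\la+\R(h-cq)$, $c\in\R$, where $\la(q)=1$. The proof above
does not use that theorem.
\end{rem}

\begin{lem}\label{lemthree}
Let $n\ge3$, and let $e_1,e_2,e_3$ be the first coordinate vectors. There
is a symmetric $h\in\Hk$ such that
$$
h(e_1)+h(e_2)-h(e_3)=1,\qquad
q(e_1)+q(e_2)-q(e_3)=0\quad\forall q\in Q(h).
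$$
\end{lem}
{\bf Proof.} For $0<s<1$ put
$$
\xi(s)=(s^{1/k},(1-s)^{1/k},1,0,\dots,0),\qquad
\sigma(s)=s\ln s+(1-s)\ln(1-s).
$$
Near $s=0$ the monomials $\xi(s)^\beta$, $|\beta|=k$, are analytic
functions of $s^{1/k}$, and $\sigma$ is not. So $\sigma$ is not a linear
combination of them. Hence there is a continuous function $\nu$,
supported in a compact interval $I\subset(0,1)$, with
\begin{equation}\label{moments}
\int_I\nu\,\xi^\beta\,ds=0\quad(|\beta|=k),\qquad
\int_I\nu\,\sigma\,ds=k .
\end{equation}
Write $\ell_x(s)=(\xi(s),x)$ and $G(\tau)=\tau^k\ln|\tau|$, $G(0)=0$.
Define
$$
h(x)=\int_I\nu(s)\,G(\ell_x(s))\,ds .
$$
By (\ref{moments}), $h(tx)=t^kh(x)$ for all real $t$, and
$h(e_1)+h(e_2)-h(e_3)=1$.

The function $G$ is $C^{k-1}$, and $G^{(k-1)}$ is locally absolutely
continuous with derivative $k!\ln|\tau|+\mathrm{const}$. So
$h\in C^{k-1}$. By Fubini's theorem and (\ref{moments}), its weak
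derivatives of order $k$ are
\begin{equation}\label{weak}
\p^\beta h(x)=k!\int_I\nu\,\xi^\beta\ln|\ell_x|\,ds
\end{equation}
for almost all $x$. Note that $\ell_x\not\equiv0$ outside a proper
subspace.

We check that these derivatives are bounded. By (\ref{moments}), the
right side of (\ref{weak}) does not change if $\ell_x$ is multiplied by a
nonzero constant. So it suffices to bound $\int_I|\ln|\ell||\,ds$ for
$\ell$ in the unit sphere of the finite-dimensional space
$\{\ell_x\}\subset C(I)$.

For such $\ell$, the functions $\ell,\ell',\ell''$ have no common zero.
For $k=1$ this holds because $\ell$ is affine. For $k\ge2$ write
$\ell=as^{1/k}+b(1-s)^{1/k}+c$. The equations $\ell'=\ell''=0$ read
$$
as^{1/k-1}=b(1-s)^{1/k-1},\qquad as^{1/k-2}=-b(1-s)^{1/k-2},
$$
and they force $a=b=0$. By compactness,
$|\ell|+|\ell'|+|\ell''|\ge\delta>0$ on $I$ and $\ell$ is bounded in
$C^3(I)$, uniformly in $\ell$. Hence $I$ splits into a fixed number of
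intervals, on each of which one of $|\ell|,|\ell'|,|\ell''|$ stays above
$\delta/4$. It follows that the set $\{s\in I\mid|\ell(s)|<\eps\}$ has
measure $O(\sqrt\eps)$ uniformly in $\ell$. This gives the required
bound, and so $h\in\Hk$.

Finally, (\ref{weak}) gives for almost all $z$
$$
T_zh(e_1)+T_zh(e_2)-T_zh(e_3)
=\int_I\nu\,(\xi_1^k+\xi_2^k-\xi_3^k)\ln|\ell_z|\,ds=0 .
$$
By Remark \ref{remnull} this equation holds on $Q(h)$. $\Box$

\medskip

\noindent{\bf Proof of Theorem \ref{thmmv}.} Assume 3). By Lemma
\ref{lemsm} it suffices to prove 1) for smooth $h$. Let $\Pi$ be a plane
containing $X$. Complete the directions of $X$ to a divisor $Z$ with
$k+1$ nodes. By Lemma \ref{lemherm}, the interpolant $L_Z$ of $h|_\Pi$ is
a convex combination of forms $(T_{z_i}h)|_\Pi$ with $z_i\in\Pi$. The
same combination of the forms $T_{z_i}h$ belongs to $Q(h)$ and equals $h$
on $X$.

Clearly 1) implies 2). Assume 2). If $X$ contained three independent
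vectors, a linear change of variables would turn them into $e_1,e_2,e_3$,
contrary to Lemma \ref{lemthree}. So $X$ lies in a plane. If
$|X|\ge k+2$, take a smooth symmetric $h$ equal to $1$ at one point of
$X$ and to $0$ at the others. No form interpolates it, because a nonzero
binary form of degree $k$ vanishes on at most $k$ lines. This proves 3).
$\Box$

\medskip

In the plane, $Q(h)$ can therefore be found from the values of $h$ alone.

\begin{cor}\label{corplane}
Let $n=2$, and let $h\in\Hk$ be symmetric. Then $Q(h)$ is the closed
convex hull of the forms that coincide with $h$ on at least $k+1$ lines
through the origin.
\end{cor}
{\bf Proof.} These forms belong to $Q(h)$ by Theorem \ref{thmmv} and the
uniqueness of interpolation. Conversely, let $z\in N(h)$, and choose
coordinates with $z=(0,1)$. Then $h(t,1)-T_zh(t,1)=o(t^k)$. The Lagrange
basis for the nodes $0,\delta,\dots,k\delta$ has coefficients
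$O(\delta^{-k})$. So the interpolants at these nodes tend to $T_zh$ as
$\delta\to0$. $\Box$

\section{The lower Fr\'echet subdifferential and the intersection of the
exhauster}

In this section $k$ is even and $h\in\Hk$ is even. Put
$$
\p^k_-h(0)=\{q\in V_k\mid q\le h\},\qquad
V_k^+=\{q\in V_k\mid q\ge0\}.
$$
For $k=2$, by homogeneity, the first set is the lower second-order
Fr\'echet subdifferential of $h$ at zero \cite{iofpen}, whose linear
components all vanish. Consider the cuts
$$
Q_y=\{q\in Q(h)\mid q(y)\le h(y)\},\qquad y\in S,
$$
which are those of \cite{pr26} without the shift. They contain
$C_y^{\le}(h)$, and $\max_{q\in Q_y}q(y)=h(y)$. So they form an upper
exhauster by Theorem \ref{thmmain}.

At the first order, the intersection of the convex sets of an upper
exhauster is the Fr\'echet subdifferential \cite{demros}. The same
equality is stated for the second order in \cite[Theorem 3.1]{pr26}. It
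cannot hold literally, because $\p^k_-h(0)$ is stable under subtraction
of nonnegative forms, while the intersection is compact. The natural
corrected form is
\begin{equation}\label{inter}
\p^k_-h(0)=\Bigl(\,\bigcap_{y\in S}Q_y\Bigr)-V_k^+ .
\end{equation}

\begin{thm}\label{thmfr}
Let $k$ be even. Equality (\ref{inter}) holds for all even $h\in\Hk$ if
and only if $n=2$.
\end{thm}
{\bf Proof.} The intersection equals $\{q\in Q(h)\mid q\le h\}$. So the
right side of (\ref{inter}) is always contained in the left side. By
subtracting from $h$ a given element of $\p^k_-h(0)$, we see that the
reverse inclusion holds for all $h$ if and only if the following is true:

\smallskip
$(*)$ {\em for every even $h\in\Hk$ with $h\ge0$ there is $q\in Q(h)$
with $0\le q\le h$.}
\smallskip

Let $n=2$. By Lemma \ref{lemsm} it suffices to prove $(*)$ for smooth
$h$. In the compact set of forms with $0\le q\le h$, choose one with the
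largest integral over $S$. We count zeros as in
\cite[Proposition 2.4]{thu}. Suppose that $h-q$ has at most $k$ zeros on
$\mathbb P$, counted with multiplicity, and let $W$ be their divisor. All
the multiplicities are even. So $\omega=\|x\|^{k-|W|}\omega_W$, with a
suitable choice of sign, is a nonnegative form, and $(h-q)/\omega$
extends to a positive continuous function on $S$. Then
$q+\eps\omega\le h$ for small $\eps>0$, contrary to the choice of $q$.
Thus $q=L_Z$ for some divisor $Z$ with $k+1$ nodes. By Lemma
\ref{lemherm}, $q\in Q(h)$.

Now let $n\ge3$. Take a nonzero compactly supported $b\in C^\infty(\R)$
with $|b''|<1$, and put $F(t)=t^2/2+b(t)$. Then $F'$ is an increasing
diffeomorphism of $\R$, equal to the identity outside a compact interval.
So the conjugate function is $F^*(s)=s^2/2+b_*(s)$, with $b_*$ compactly
supported and of class $C^\infty$. Define
$$
h(x)=\tfrac12\,x_3^{k-2}(x_1-x_2)^2+x_3^k\,b(x_1/x_3)
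+x_3^k\,b_*(x_2/x_3),
$$
where the last two terms are zero for $x_3=0$. Each of these two terms is
a smooth even p.h. function of two variables. Hence $h$ is even and
belongs to $\Hk$. For almost all $z$, the coefficient of
$x_1x_2x_3^{k-2}$ in $T_zh$ equals $-1$. By Remark \ref{remnull},
$0\notin Q(h)$.

On the other hand,
$$
h(t,s,1,x_4,\dots,x_n)=F(t)+F^*(s)-ts .
$$
By Young's inequality $h\ge0$, and $h$ vanishes where $s=t+b'(t)$. Let
$0\le q\le h$ and fix $x_4,\dots,x_n$. The polynomial
$P(t,s)=q(t,s,1,x_4,\dots,x_n)$ vanishes on the curve $s=t+b'(t)$.

Suppose that $P\ne0$, and write $P=(s-t)^mP_1$ with
$P_1(t,t)\not\equiv0$. The function $P_1(t,t+b'(t))$ vanishes wherever
$b'(t)\ne0$. So all its derivatives vanish at
$t_0=\sup\{t\mid b'(t)\ne0\}$. All derivatives of $b$ vanish at $t_0$ as
well. Therefore the polynomial $P_1(t,t)$ has zero Taylor series at
$t_0$, a contradiction. Hence $P=0$ for all $x_4,\dots,x_n$, that is,
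$q=0$. Since $0\notin Q(h)$, statement $(*)$ fails. $\Box$

\begin{cor}
Let $h$ be the square of a norm on $\R^2$, of class $C^2$ outside the
origin. The quadratic forms defining the John and L\"owner ellipses of
the unit ball are convex combinations of the forms $\frac12(h''(z)x,x)$.
\end{cor}
{\bf Proof.} The form of the L\"owner ellipse is a maximal element of
$\p^2_-h(0)$ in the pointwise order. By (\ref{inter}) it lies in $Q(h)$.
For the John ellipse apply the same argument to $-h$. $\Box$

\section{Conclusion}

For functions of the class $\Hk$, parity is the only obstruction to an
exhauster of order $k$. When an exhauster exists, one is obtained by
cutting the set $H(h)$ of osculating forms with half-spaces. For a
symmetric function hyperplanes suffice, and the same family serves as an
upper and as a lower exhauster. Consequently, every closed convex
constraint satisfied by the osculating forms, such as bounds on
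eigenvalues, a sparsity pattern or a linear differential inequality, can
be imposed on all forms of the exhauster.

For $k=2$ this also supplies the extension to the space of matrices that
is assumed in \cite[Section 5]{pr26}. If $h\in\mathcal H_2$ is even, the
function
$$
\Theta(U)=\inf_{y\in S}\,\max_{A\in C_y(h)}\mathrm{tr}(AU)
$$
is p.h. of the first order and satisfies
$$
\Theta(xx^T)=h(x),\qquad
\Theta(U)-\Theta(U')\le\max_{A\in Q(h)}\mathrm{tr}\,A(U-U').
$$

The finer properties of $Q(h)$ depend on the dimension. In the plane, for
symmetric $h$, this set contains all interpolating forms and, for even
$k$, all maximal elements of the Fr\'echet subdifferential. Both
properties fail in every dimension $n\ge3$.

\newpage

\end{document}
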